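# Learning invariances in several steps: sample complexity need not be additive

Claude

*Autonomous unpublished manuscript*

## Abstract

Fraser (2016), following Poggio et al. (2012), argues that learning features invariant under successive factors of a finite group makes sample complexity additive, rather than multiplicative, in the sizes of the factors. That analysis obtains the features from an oracle. We study what happens when they must be learned.

The group is $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$ with $n_1\ge\dots\ge n_k$, and the marginal is known. The learner sees labeled examples and random pairs $(x,a_ix)$, where $a_i$ is the action of the $i$-th generator. We assume that every step has dimension one. All results are worst-case and at constant error.

For measure-preserving linear models on large groups, with a fixed and sufficiently large number of labels, the number of pairs needed is of order
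$$\Big(\sum_j \frac{\sqrt{n_j}}{\log (j+1)}\Big)^2 .$$
For measure-preserving models on $\mathbb Z_2^k$, linear or not, the total number of examples needed is $\Theta(k^2/\log^2k)$, and with $O(k)$ pairs one needs $e^{\Omega(\sqrt k)}$ labels. If generators may stretch the input space by a factor of 5, then $\mathbb Z_n\times\mathbb Z_n$ needs $\Theta(n^2/\log^2n)$ examples in total, which is multiplicative up to logarithms.

## 1 Introduction

In the PAC framework of Valiant (1984), an invariance of the target saves labels by shrinking the concept class. The saving is well understood when the group action is known (Bietti et al., 2021; Shao et al., 2022; Tahmasebi and Jegelka, 2023). Poggio et al. (2012) proposed that invariances are themselves learned, in stages, by watching inputs move.

Fraser (2016) studied this proposal through joint statistical models. In the main example the input space is an $n_1\times n_2$ array of sticks, labeled by thresholds. An unknown action of $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ carries sticks to sticks, stretching them as needed. The complexity is $n_1n_2$ without features, $n_2$ given features for the first factor, and $1$ given features for the whole group. The paper concludes that proceeding factor by factor costs $n_1+n_2$.

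The cost of acquiring the features is not analyzed there, and some further hypothesis is needed to control it. In the example itself, a pair $(x,a_ix)$ involves only two of $n_1n_2$ independent unknown bits. The natural hypothesis is that each generator is easy to learn separately. We grant a very strong form of it: one informative pair determines the generator.

In this paper we show that additivity can still fail, and by how much. There are two causes.

1. *Many factors.* Each generator may be unknown on only a small set, while every way of moving between two typical inputs meets one of these sets. For measure-preserving actions this replaces $\sum_jn_j$ by $(\sum_j\sqrt{n_j})^2$, up to logarithms that we determine for linear models.
2. *Stretching.* An action can compress the part of a stick that decides the labels into a set that is almost never sampled. Two factors then cost nearly $n_1n_2$.

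These results do not contradict Fraser's oracle bounds. They limit how far those bounds extend to learned features.

Two recent works also treat unknown symmetries. Soleymani et al. (2026) recover an unknown subgroup of a known reference group, and Li (2026) studies learning one group element from its action. In our problem the abstract group is known, the action is unknown, and several commuting maps must be learned well enough to be composed. Quadratic accumulation of error is familiar from imitation learning (Ross and Bagnell, 2010), where the steps need not commute. We know of no earlier bounds of the above form for learned invariances.

Our first construction adapts the tribes function of Ben-Or and Linial (1985). The upper bounds use tensorization of entropy and Talagrand's (1994) form of the theorem of Kahn, Kalai and Linial (1988).

## 2 Setup

Let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$, with $n_1\ge\dots\ge n_k\ge2$ and standard generators $e_1,\dots,e_k$. Let $(F,\nu)$ be a probability space and $X=G\times F$. The marginal $\mu$ is the product of the uniform measure and $\nu$, and is known to the learner. We call $\{g\}\times F$ the *stick* at $g$. Logarithms are natural unless indicated, and $c,C$ denote positive absolute constants that may vary.

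**Definition 1.** *A **model** $\mathcal M$ is a finite set of members $(a,f)$. Here $a$ is a measurable action of $G$ on $X$ whose generator $a_i$ maps each stick $g$ onto the stick $g+e_i$, and $f:X\to\{0,1\}$ is measurable and $a$-invariant.*

*Given a member, an index $i$ and points $x_1,x_2,\dots$, call $x_t$ **informative** if the $i$-th generator of some member agrees with $a_i$ at $x_1,\dots,x_{t-1}$ but not at $x_t$. The model has **dimension at most $d$** if:*

1. *for every member and every $i$, each sequence has at most $d$ informative terms;*
2. *on each stick, the labelings that occur form a class of VC dimension at most $d$.*

We say "dimension one" for dimension at most one.

**Remark 2.** *Condition 1 bounds an eluder dimension (Russo and Van Roy, 2013), or a KWIK bound (Li, Littman and Walsh, 2008). It lets one learn $a_i$ with expected error $d/(u+1)$ from $u$ pairs, and know where the errors may lie (Appendix A). Finiteness of $\mathcal M$ only avoids measurability questions. No bound depends on its size.*

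### 2.1 Underlying structure

A model has *distortion at most $L$* if $\mu(a_i^{\pm1}B)\le L\mu(B)$ for all members, all $i$ and all measurable $B$. It is *measure-preserving* if one can take $L=1$.

A model is *monotone* if $F=[0,1]$ with Lebesgue measure, generators act on sticks by increasing homeomorphisms, and each stick is labeled by a threshold. Fraser's example is of this kind.

Write $\nabla_i\psi(g)=\psi(g+e_i)-\psi(g)$. A model is *linear* if $F=K$ is a finite field with uniform measure, and there is a subspace $W\subset K^G$ such that every action has the form
$$a_i(g,\theta)=(g+e_i,\ \theta+\nabla_i\psi(g)),\qquad \psi\in W .$$
Thus each stick has an unknown offset, and pairs reveal differences of offsets. Linear models are measure-preserving. By a *linear model of dimension one* we mean one with $\dim\nabla_iW\le1$ for all $i$ that satisfies Condition 2 with $d=1$. Each generator then has at most one unknown scalar.

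### 2.2 Learning rates

The learner knows $\mathcal M$ and receives $m$ labeled examples $(x,f(x))$ and $u$ pairs $(x,a_ix)$. Every $x$ is a fresh draw from $\mu$. The learner chooses the order of its requests, and the index $i$ of each pair, adaptively. It may be randomized and may output any classifier.

Let $R(u,m)$ be the minimax expected 0/1 error. We say that $(u,m)$ *suffices* if $R(u,m)\le1/100$.

We will use the following theorem of Haussler, Littlestone and Warmuth (1994). A class of VC dimension $d$ can be learned from $m$ realizable examples with expected error at most $d/(m+1)$, under any marginal. We refer to this as the one-inclusion bound.

In dimension one, a learner given the action by an oracle therefore has risk at most $1/(m+1)$. If the model is also measure-preserving, $O(n_i)$ pairs determine the $a_i$-orbit of most points. So the factors, taken one at a time, have the costs that the additive count assigns to them.

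## 3 Main Results

Put
$$\Lambda=\sum_{j=1}^k\frac{\sqrt{n_j}}{\log(j+1)} .$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $m\ge1$ and $J=\lceil C\log 2m\rceil$. If $k\ge J$, some linear model of dimension one has $R(u,m)>1/4$ for all*
$$u\le c\Big(\sum_{j=J}^k\frac{\sqrt{n_j}}{\log(mj)}\Big)^2 .$$
*If $n_1\ge16m$, some linear model of dimension one has $R(u,m)>1/4$ for all $u\le n_1/(128m)$.*

*(b) Every linear model of dimension one has $R(u,m)\le C\Lambda^2/u+1/(m+1)$.*

*(c) If $G=\mathbb Z_2^k$, then $Ck^2/\log^2(k+1)$ pairs and $C$ labels suffice for every measure-preserving model of dimension one.*

**Remark 4.** *For $\mathbb Z_2^k$, a union bound over the generators gives $k^2$ pairs, and the Kahn–Kalai–Linial theorem accounts for one logarithmic saving. The second comes from commutation. A generator that is unknown only on a sparse set must interact with many others, and pairs for those others also determine it.*

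*Proof.* Parts (b) and (c) are proved in Appendices B and C. We prove (a) here, in four parts.

**1. Blocks of generators.** Let $q=2\lceil\log_2 8m\rceil$, so that $m(2/3)^q\le1/8$. Let $s_0$ be the least positive integer with $2^{s_0}\ge32(2s_0+q)$. Then $2^{s_0}=O(\log2m)$, so we can arrange that $J\ge2^{s_0+1}$.

For each $s\ge s_0$ with $2^{s+1}\le k$, form
$$N_s=\lfloor 2^s/(2s+q)\rfloor\ge32$$
disjoint *blocks* of $2s+q$ indices from $[2^s,2^{s+1})$. Every such index has $n_i\ge\bar n_s:=n_{2^{s+1}}$. Put
$$\Gamma=\sum_sN_s\sqrt{\bar n_s},\qquad v_s=16\sqrt{\bar n_s}/\Gamma\le1/2 .$$
For $2^{s+1}\le j<2^{s+2}$ we have $n_j\le\bar n_s$ and $2s+q=O(\log(mj))$. Hence
$$\Gamma\ge c\sum_{j=J}^k\frac{\sqrt{n_j}}{\log(mj)},$$
and it is enough to treat $u\le\Gamma^2/6144$.

We have $\sum_sN_sv_s=16$. Discard the levels with $v_s<4^{-s}$. This removes at most $\sum_s2^{-s}\le1$ from the sum.

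Define bits $\xi_i(g)=\mathbf 1[g_i<\lfloor n_i/2\rfloor]$. They are independent, and each equals 1 with probability in $[1/3,1/2]$. In each remaining block $b$, of level $s$, reserve $q$ indices as *selectors*. From the other $2s$ indices choose *gates* one at a time, until the probability $\alpha_b$ that all gate bits equal 1 first becomes at most $v_s$. This is possible because $4^{-s}\le v_s$. Then
$$v_s/3<\alpha_b\le v_s,\qquad \sum_b\alpha_b\ge5 .$$
Call $b$ *active* at $g$ if all its gate bits equal 1. Let $y_b(g)\in\{0,1\}^q$ be its string of selector bits.

**2. The model.** Let $K$ be the field with an $\mathbb F_2$-basis $(\beta_y)_{y\in\{0,1\}^q}$, and let $\chi:K\to\mathbb F_2$ be a nonzero $\mathbb F_2$-linear map. The form $\chi(\lambda\beta)$ is nondegenerate, so there are elements $\beta_y^*$ with $\chi(\beta_y^*\beta_{y'})=\mathbf 1[y=y']$.

Put $w_b(g)=\beta_{y_b(g)}$ if $b$ is active at $g$, and $w_b(g)=0$ otherwise. For each vector $\lambda=(\lambda_b)$ over $K$, take the member given by
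$$\psi=\sum_b\lambda_bw_b,\qquad f(g,\theta)=\chi(\theta-\psi(g)).$$
The labeling is invariant, and on each stick it equals $\chi$ or $1+\chi$. For $i\in b$ we have $\nabla_i\psi=\lambda_b\nabla_iw_b$, and $\nabla_i\psi=0$ if $i$ is in no block. So the model is linear of dimension one. We draw $\lambda$ uniformly.

**3. Few blocks are revealed.** A pair for $i\in b$, starting on stick $g$, *hits* $b$ if $\nabla_iw_b(g)\neq0$. This requires that $\xi_i$ change, which has probability $2/n_i$. It also requires that all gate bits other than $\xi_i$ equal 1, which has probability at most $3\alpha_b$.

So whichever generator the learner requests, one pair increases $\sum_{b\text{ hit}}\alpha_b$ in expectation by at most
$$\max_s 6v_s^2/\bar n_s=1536/\Gamma^2 .$$
After $u$ pairs the expected sum is at most $1/4$. With probability at least $7/8$ it is at most 2, and then the unhit blocks have total weight at least 3.

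In that case some unhit block is active at an independent test point $(g,\theta)$, except with probability $e^{-3}<1/16$. Let $b$ be the first such block. The selector bits of $g$ are independent of the choice of $b$. Hence $y=y_b(g)$ differs from the value of $y_b$ at every labeled example, except with probability $m(2/3)^q\le1/8$. All these events hold together with probability at least $11/16$.

**4. An undetectable change of label.** Fix all sampled points, the test point and the learner's coins. For each $\lambda$ in the event just described, replace $\lambda_b$ by $\lambda_b+\beta_y^*$.

No observed pair changes, because $b$ is unhit. No observed label changes, by the choice of $y$. By induction the learner makes the same requests and sees the same data. The replacement is therefore an involution of the event, and it reverses the test label. The average error is at least $11/32>1/4$.

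For the second assertion of (a), divide $\mathbb Z_{n_1}$ into $M=16m$ intervals whose lengths differ by at most one. Use a single block with $w(g)=\beta_y$, where $y$ now indexes the interval containing $g_1$. The block is hit with probability at most $uM/n_1\le1/8$. The test interval contains a labeled example with probability at most $2m/M=1/8$. The same involution gives error at least $3/8$. $\square$

We now allow stretching. The bound becomes a product.

**Theorem 5.** *Let $L\ge5$, $u\ge0$ and $r=1+\log(u+1)/\log L$. Consider the least $m$ such that $(u,m)$ suffices for every model of dimension one and distortion at most $L$. Up to factors depending only on $k$, it equals*
$$\prod_{i=1}^k\max\{1,\ n_i/r\}.$$
*The lower bound holds already for monotone models.*

*Proof.* The upper bound is in Appendix A. The lower bound has three parts.

**1. Tiles.** Let $\rho$ be the least positive integer with $L^\rho\ge4u$, so that $\rho\le2r$. Divide $\mathbb Z_{n_i}$ into
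$$N_i=\max\{1,\lfloor n_i/(4k\rho)\rfloor\}$$
intervals whose lengths differ by at most one. Their products form $N=\prod_iN_i$ tiles, numbered $1,\dots,N$. Each tile has measure at most $(1+\frac1{4k})^k/N\le2/N$. Since $N_i\ge\max\{1,n_i/r\}/(16k)$, it is enough to show that no $m\le N/8$ suffices.

The *wall* is the set of $g$ with a neighbor $g\pm e_i$ in another tile. Put
$$h(g)=\max\{0,\ \rho-\operatorname{dist}(g,\text{wall})\},$$
with $h=0$ if there is no wall. Then $h$ changes by at most one between neighbors. In each divided coordinate, a fraction at most $1/(2k)$ of the values lie at distance less than $\rho$ from an end of their interval. So $h=0$ on at least half of $G$.

**2. The model.** Let $I_h$ be the closed interval of length $L^{-h}/2$ centered at $1/2$. Let $\varphi_h$ be the increasing homeomorphism of $[0,1]$ that maps $I_0$ affinely onto $I_h$ and is affine on the two remaining intervals. Its outer slopes lie in $[1,2]$.

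For $\kappa>0$, let $M_\kappa$ be the identity outside $I_0$. On $I_0$, identified affinely with $[0,1]$, let it be
$$s\mapsto\frac{\kappa s}{1-s+\kappa s}.$$
Then $M_\kappa M_{\kappa'}=M_{\kappa\kappa'}$, and the slopes of $M_\kappa$ lie between $\kappa$ and $1/\kappa$. Also $M_2(1/2)=7/12$ and $M_{1/2}(1/2)=5/12$.

Put $\eta=1/(100N)$. Assign distinct numbers $\epsilon(\sigma)\in[0,\eta/N]$ to the sign vectors $\sigma\in\{\pm1\}^N$. For $g$ in tile $T$, let
$$\kappa_T=2^{\sigma_T}e^{T\epsilon(\sigma)},\qquad\Phi_g=\varphi_{h(g)}\circ M_{\kappa_T}.$$
The member indexed by $\sigma$ is
$$z\cdot(g,\theta)=(g+z,\ \Phi_{g+z}\Phi_g^{-1}\theta),\qquad f(g,\theta)=\mathbf 1[\theta\ge\Phi_g(1/2)].$$
This is a monotone action with an invariant labeling.

Within a tile, a generator acts by $\varphi_{h'}\varphi_h^{-1}$ with $|h-h'|\le1$. This map does not depend on $\sigma$ and has slopes in $[1/L,L]$. Between distinct tiles $T$ and $T'$, it acts by $\varphi_\rho M_{\kappa_{T'}/\kappa_T}\varphi_\rho^{-1}$. This map has slopes in $[1/5,5]$ and is the identity outside the interior of $I_\rho$.

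Its value at any interior point of $I_\rho$ determines
$$\log(\kappa_{T'}/\kappa_T)=(\sigma_{T'}-\sigma_T)\log2+(T'-T)\epsilon(\sigma).$$
The second term has absolute value at most $\eta$, so this number determines $\epsilon(\sigma)$ and hence $\sigma$. The model therefore has dimension one and distortion at most $L$.

**3. The risk.** The threshold on stick $g$ is within $\eta$ of $\varphi_{h(g)}(7/12)$ or $\varphi_{h(g)}(5/12)$, according to the sign of its tile. With probability at least $\frac12\cdot\frac18$, the test point satisfies $h(g)=0$ and $5/12+\eta<\theta<7/12-\eta$.

Given the test point, each of the following has the stated probability or less:

- its tile contains a labeled example: $2m/N\le1/4$;
- some pair starts in $\text{wall}\times I_\rho$: $uL^{-\rho}/2\le1/8$;
- some labeled example is within $\eta$ of one of the two nominal thresholds on its stick: $4\eta m\le1/8$.

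So with probability at least $1/32$ the test point is as described and none of these occurs. This event does not depend on $\sigma$. On it, reversing the sign of the test tile preserves all observations and reverses the test label. For uniform $\sigma$ the error is at least $1/64>1/100$. $\square$

For a fixed number of labels, the bounds of Theorem 3 match for all sizes of the factors.

**Corollary 6.** *Fix $m\ge200$, and suppose $\Lambda$ is sufficiently large in terms of $m$. The least $u$ such that $(u,m)$ suffices for every linear model of dimension one is $\Theta(\Lambda^2)$, with constants depending only on $m$.*

*Proof.* The upper bound is Theorem 3(b). Let $S$ be the sum in Theorem 3(a), taken as zero if it is empty. Then $\Lambda=O_m(\sqrt{n_1}+S)$. If $S\ge\sqrt{n_1}$, apply the first assertion of (a). Otherwise $\Lambda^2=O_m(n_1)$, so $n_1\ge16m$ for large $\Lambda$, and the second assertion applies. $\square$

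## 4 Applications and conclusion

**Two factors.** For measure-preserving models of dimension one, $O(n_1+n_2)$ pairs and $O(1)$ labels suffice (Appendix A). By Corollary 6 this is optimal for large groups when the number of labels is bounded. In this setting Fraser's additive count is correct and cannot be lowered.

For stretching actions it fails. Take $n_1=n_2=n\ge5$ and $L=5$. Theorem 5 with $u=n^2$ gives one monotone model on which $\Omega(n^2/\log^2n)$ labels are needed even after $n^2$ pairs. With $u=n$ it gives a matching upper bound. The worst-case total $u+m$ is therefore $\Theta(n^2/\log^2n)$. If distortion $n$ is allowed, the total is $\Theta(n^2)$, the same order as with no pairs at all.

**Many factors.** For $G=\mathbb Z_n^k$ and $k\ge C\log2m$, Theorem 3(a) requires
$$u\ge c\,\frac{nk^2}{\log^2(mk)} .$$
Choosing $m=nk^2$ shows that, for $n$ at most polynomial in $k$, the worst-case total for linear models of dimension one is $\Theta(nk^2/\log^2k)$. The additive count is $nk$. For $n=2$, part (c) extends this rate to all measure-preserving models of dimension one.

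The same inequality shows what happens if the learner is held to the additive budget. For each fixed $A\ge1$ and large $k$, there is a linear model of dimension one on which $Ank$ pairs leave $\exp(c\sqrt{k/A})$ labels necessary. With an oracle for the action, a constant number would suffice.

**Conclusion.** Steps that are separately easy do not guarantee an additive total cost. For the models studied here, additivity holds with boundedly many factors and measure-preserving actions, and it can fail if either condition is dropped.

Our bounds are worst-case and concern pairs related by one generator, as in consecutive frames of a motion. For $\mathbb Z_2^k$ these include every nontrivial element of every factor. We have not determined whether the upper bound $\Lambda^2$ extends to nonlinear measure-preserving models for general $n_j$. In dimension one, Appendix A gives it within a factor $O(\log^2(k+1))$.

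# Appendix

## A A general upper bound

**Lemma 7.** *Suppose the model has dimension at most $d$ and distortion at most $L$. For any positive integers $r_i$, using $u_i$ pairs for generator $i$ and $m$ labels, one can achieve risk at most*
$$L^{\sum_i(r_i-1)}\sum_i\frac{d(r_i-1)}{u_i+1}+\frac d{m+1}\prod_i\Big\lceil\frac{n_i}{r_i}\Big\rceil .$$

*Proof.* Let $B_i$ be the set on which the observed pairs for generator $i$ leave $a_i$ undetermined. The probability that the $t$-th such pair is informative is nonincreasing in $t$, and these probabilities sum to at most $d$. Hence $E\mu(B_i)\le d/(u_i+1)$.

In $\mathbb Z_{n_i}$ choose $\lceil n_i/r_i\rceil$ points with gaps at most $r_i$. Shift the product of these sets by a uniform element of $G$, and call the result the base sticks. Move each $x=(g,\theta)$ forward to the next base coordinate in each direction in turn. This takes $z_i\le r_i-1$ steps in direction $i$. Because of the random shift, $z$ is independent of $x$.

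Let $X_0$ consist of the points whose path never applies $a_i$ at a point of $B_i$. The learner knows $X_0$ and the endpoints of its paths. Each step changes measure by a factor at most $L$, so a union bound shows that $E\mu(X\setminus X_0)$ is at most the first term.

On $X_0$, the label of a point is that of its endpoint. The labelings of the base sticks induce on $X_0$ a class of VC dimension at most $d\prod_i\lceil n_i/r_i\rceil$. Extend these functions by zero, relabel examples outside $X_0$ as zero, and apply the one-inclusion bound. $\square$

For $L=1$, take $r_i=n_i$ and $u_i=\lfloor u\sqrt{n_i}/\sum_j\sqrt{n_j}\rfloor$. This gives
$$R(u,m)\le \frac du\Big(\sum_j\sqrt{n_j}\Big)^2+\frac d{m+1}.$$

For Theorem 5, take $u_i=\lfloor u/k\rfloor$ and $r_i=\max\{1,\lfloor\log u/(2k\log L)\rfloor\}$. The first term is at most $k^2\log u/\sqrt u$, which is below $1/200$ once $u\ge u_0(k)$. For smaller $u$ take $r_i=1$, which makes it zero. In both cases $r_i=\Omega_k(r)$, and the upper bound follows.

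## B Linear models

We first prove a weighted isoperimetric inequality, in the spirit of the Loomis–Whitney inequality. A *line* in a product space is obtained by varying one coordinate.

**Lemma 8.** *Let $A$ have measure $0<v\le1/2$ in a finite product space with uniform measure. Let $I_i$ be the probability that a random line in direction $i$ meets both $A$ and its complement. For any numbers $t_i>1$,*
$$v\exp\Big(-\sum_it_iI_i\Big)\le C\sum_i\frac1{t_i\log^2t_i}.$$

*Proof.* Put $\ell=\log(1/v)$ and $S=\sum_it_iI_i$, and let $\Omega$ be the sum on the right. Let $p_i$ be the density of $A$ on a random line in direction $i$. Tensorization of entropy (Boucheron et al., 2013, Chapter 4), applied to $\mathbf 1_A$, states that
$$v\ell\le\sum_iE\,[p_i\log(1/p_i)].$$
The function $p\log(1/p)$ vanishes at 0 and 1, and is at most $\kappa p+e^{-\kappa}$ for every $\kappa\ge0$. Hence, for all $\kappa_i\ge0$,
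$$v\ell\le v\sum_i\kappa_i+\sum_ie^{-\kappa_i}I_i .$$

Set $\kappa_i=\max\{0,\log(\tau/t_i)\}$, choosing $\tau>1$ so that $\sum_i\kappa_i=\ell/2$. Since $e^{-\kappa_i}\le t_i/\tau$, we obtain $S\ge v\tau\ell/2$. Also
$$\Omega\ge\sum_{t_i<\tau}\frac{\tau/t_i}{\tau\log^2\tau}\ge\frac{\ell}{2\tau\log^2\tau}.$$
With $z=v\tau$, these inequalities give
$$\frac{ve^{-S}}\Omega\le\frac{2z(\ell+\log z)^2}{\ell}\,e^{-z\ell/2}.$$

If $z\le1$, then $0<\ell+\log z\le\ell$, and the right side is at most $2z\ell e^{-z\ell/2}$. If $z>1$, then $\ell\ge\log2$ gives $\ell+\log z\le z\ell/\log2$, and the right side is at most $2(\log2)^{-4}(z\ell)^3e^{-z\ell/2}$. Both expressions are bounded by absolute constants. $\square$

*Proof of Theorem 3(b).*

**1. Commutation forces a block structure.** If $\nabla_iW\ne0$, the kernel of $\nabla_i$ in $W$ is a hyperplane. Group indices with the same kernel into blocks, and choose a functional $\lambda_b$ with that kernel. Then $\nabla_i\psi=\lambda_b(\psi)\zeta_i$ for $i\in b$, where $\zeta_i$ is a fixed function.

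For $i\in b$ and $j\in b'\ne b$, the identity $\nabla_i\nabla_j=\nabla_j\nabla_i$ gives
$$\lambda_b(\psi)\nabla_j\zeta_i=\lambda_{b'}(\psi)\nabla_i\zeta_j\qquad(\psi\in W).$$
The two functionals are linearly independent, so $\nabla_j\zeta_i=0$. The same holds if $\nabla_jW=0$. Thus $\zeta_i$ depends only on the coordinates in $b$.

Choose an element of $W$ on which $\lambda_b$ equals 1, and obtain $w_b$ from it by setting the coordinates outside $b$ to zero. Then $\nabla_iw_b=\zeta_i$ for $i\in b$. Comparing differences in every direction shows that
$$\psi=\text{constant}+\sum_b\lambda_b(\psi)w_b .$$

**2. The risk.** Request $u_i=n_it_i$ pairs for generator $i$, with $t_i>1$. A pair with $i\in b$ and $\nabla_iw_b(g)\ne0$ reveals $\lambda_b(\psi)$.

Let $\gamma_b$ be the probability that $w_b$ differs at two independent uniform points. Color the values of $w_b$ randomly with two colors. Some coloring separates the two points with probability at least $\gamma_b/2$. Its smaller color class $A$ has measure $v\in[\gamma_b/4,1/2]$.

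A line meeting both $A$ and its complement contains a step at which $w_b$ changes. So a pair for $i\in b$ reveals the block with probability at least $I_i/n_i$, and the block stays unrevealed with probability at most $\exp(-\sum_{i\in b}t_iI_i)$. Lemma 8 gives
$$E\sum_{b\text{ unrevealed}}\gamma_b\le C\sum_i\frac1{t_i\log^2t_i}.$$

Partition $G$ according to the values of all unrevealed $w_b$. The largest cell has measure at least the probability that two independent points share a cell, and so at least $1-\sum_{b\text{ unrevealed}}\gamma_b$. Within that cell all differences $\psi(g)-\psi(g')$ are known. Transport its examples and test points to one of its sticks, and apply the one-inclusion bound as in Lemma 7. The risk is at most
$$C\sum_i\frac1{t_i\log^2t_i}+\frac1{m+1}.$$

**3. Allocating the pairs.** Put $\alpha=u/(2\Lambda^2)$. We may assume that $\alpha$ exceeds a large absolute constant, since otherwise (b) is trivial. Take
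$$u_j=\big\lceil\alpha\Lambda\sqrt{n_j}/\log(j+1)\big\rceil .$$
As $k\le\Lambda^2$, these numbers sum to at most $u$. The ordering of the $n_j$ gives $\Lambda\ge j\sqrt{n_j}/\log(j+1)$, so
$$t_j\ge\frac{\alpha j}{\log^2(j+1)}\ge\sqrt{j+1}.$$
Consequently
$$\sum_j\frac1{t_j\log^2t_j}\le\sum_j\frac{4\sqrt{n_j}}{\alpha\Lambda\log(j+1)}=\frac{8\Lambda^2}u.\qquad\square$$

## C Nonlinear models on $\mathbb Z_2^k$

We use three standard results.

- *Edge isoperimetry* (Boucheron et al., 2013, Chapter 4). If $A\subset\mathbb Z_2^k$ has density $p$, then $\sum_jP(g\in A,\ g+e_j\notin A)\ge p\log_2(1/p)$.
- *Talagrand (1994).* For $D:\mathbb Z_2^k\to\mathbb R$,
$$\operatorname{Var}D\le C\sum_i\frac{\|\nabla_iD\|_2^2}{1+\log(\|\nabla_iD\|_2/\|\nabla_iD\|_1)} .$$
- *Haussler (1995).* Under any probability measure, a class of VC dimension at most one can be partitioned into $H(\varepsilon)$ cells of $L^1$ diameter at most $\varepsilon/2$, where $H$ depends only on $\varepsilon$.

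*Proof of Theorem 3(c).* For bounded $k$, use Lemma 7 with $r_i=1$. So let $k$ be large. Put $\varepsilon=1/400$ and $H=H(\varepsilon)$. We will choose a small constant $\delta$, and then a large constant $C_0$. Request $t=\lceil C_0k/\log^2k\rceil$ pairs for each generator.

**1. Generators determine one another.** Let $B_i$ be the set of points where the $i$-th generators of the members of $\mathcal M$ do not all agree, and let $p_i=\mu(B_i)$. In dimension one, the value of $a_i$ at any point of $B_i$ determines $a_i$.

Fix a member $(a,f)$, and suppose that $x\in B_i$ and $a_jx\notin B_i$, with $j\ne i$. If another action $a'$ agrees with $a_j$ at both $x$ and $a_ix$, then
$$a'_ja'_ix=a'_ia'_jx=a'_ia_jx=a_ia_jx=a_ja_ix=a'_ja_ix .$$
Thus $a'_ix=a_ix$, and so $a'_i=a_i$. This has two consequences. First, $a_j$ determines $a_i$. Second, $x$ or $a_ix$ lies in $B_j$, since otherwise all members would agree at $x$. Both conclusions are trivial for $j=i$.

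Put $q_{ij}=\mu\{x\in B_i:a_jx\notin B_i\}$. We have shown that $q_{ij}\le2p_j$. Let $\mathcal V$ be the set of members consistent with all observed pairs. Let $\mathcal S$ be the set of indices whose generator is not constant on $\mathcal V$. If $a$ is the true action, then
$$P(i\in\mathcal S)\le e^{-tp_i},\qquad P(i\in\mathcal S)\le\exp\Big(-\frac t2\sum_jq_{ij}\Big).$$

**2. Good members.** For any member, use the coordinates $(g,\theta)\mapsto g\cdot(0,\theta)$ supplied by its action. They preserve $\mu$. In them, $B_i$ has sections $B_i(\theta)\subset G$. Call a section *sparse* if its density is at most $t^{-1/4}$, and let $p_i'(a)$ be the measure of the part of $B_i$ lying in sparse sections.

Edge isoperimetry gives $\sum_jq_{ij}\ge\frac14p_i'(a)\log t$. So for the true action,
$$E\big[p_i'(a)\,\mathbf 1[i\in\mathcal S]\big]\le\frac8{t\log t}.$$
Call a member of $\mathcal V$ *good* if $\sum_{i\in\mathcal S}p_i'(a)\le\delta\log t$. The learner can check this condition. Except with probability
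$$\frac{8k}{\delta t\log^2t}+ke^{-t^{0.1}}\le\frac{32}{\delta C_0}+o(1),$$
the true member is good and $p_i\le t^{-0.9}$ for all $i\in\mathcal S$. Assume that both hold.

**3. Distances are nearly the same on most sticks.** Let $(a,f)$ be good and $(a',f')\in\mathcal V$. Let $D(g)$ be the $L^1$ distance between $f$ and $f'$ on stick $g$.

The function $|f-f'|$ can differ at $x$ and $a_ix$ only if $a_ix\ne a_i'x$. This requires $i\in\mathcal S$ and $x\in B_i$. Hence $\nabla_iD=0$ for $i\notin\mathcal S$, and $\|\nabla_iD\|_1\le t^{-0.9}$ for $i\in\mathcal S$.

For $i\in\mathcal S$, the values of $\theta$ with nonsparse section have measure at most $p_it^{1/4}\le t^{-0.65}$. Thus $|\nabla_iD|\le b_i+t^{-0.65}$, where $b_i:G\to[0,1]$ has mean $p_i'(a)$. It follows that
$$\|\nabla_iD\|_2^2\le2p_i'(a)+2t^{-1.3}.$$
In Talagrand's inequality, a term with $\|\nabla_iD\|_2^2\le t^{-1.3}$ contributes at most $t^{-1.3}$. Every other term has denominator at least $\frac14\log t$. So for large $k$,
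$$\operatorname{Var}D\le C(\delta+kt^{-1.3})\le2C\delta .$$

**4. A cover of constant size.** Suppose $N$ good members have labelings at pairwise $L^1(\mu)$ distance greater than $\varepsilon$. Draw two of them independently and uniformly, and draw a uniform stick. Their restrictions lie in the same one of that stick's $H$ cells with probability at least $1/H$.

For two distinct members this forces $D(g)\le\varepsilon/2$, although $ED>\varepsilon$. By Chebyshev's inequality,
$$\frac1H\le\frac1N+\frac{8C\delta}{\varepsilon^2}.$$
Choose $\delta$ so that the last term is at most $1/(2H)$. Then $N\le2H$, so the good labelings have an $\varepsilon$-cover of size at most $2H$.

Empirical risk minimization over this cover, with a sufficiently large constant number of labels, has expected error at most $2\varepsilon=1/200$. Finally, choose $C_0$ so that the exceptional probability in part 2 is at most $1/200$. $\square$
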